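# A short proof of local convergence for the two-step secant method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Argyros and George on the local convergence of the two-step secant method in Banach spaces. The assumptions are their Lipschitz-type conditions on divided differences, at a zero where the derivative is invertible. The proof rests on one inequality: measured in units of the convergence radius, the error after a secant step is at most the product of the two errors before it. We also show that an error estimate in their companion theorem on a Kurchatov-type method is false, and we prove a corrected version with a different radius.

**AMS subject classifications:** 65J15, 65H10, 49M15

**Key words:** two-step secant method, two-step Kurchatov method, local convergence, divided differences, radius of convergence

## 1. Introduction

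Let $X,Y$ be Banach spaces, let $D\subseteq X$ be open and convex, and consider the problem of approximating a solution $x^*$ of
$$F(x)=0,$$
where $F:D\to Y$. Derivative-free methods for this problem use a divided difference, that is, a map $[\cdot,\cdot;F]:D\times D\to\mathcal L(X,Y)$ such that
$$[x,y;F](x-y)=F(x)-F(y).$$
Argyros and George [1] study two such methods. The two-step secant method (TSSM) is
$$x_{n+1}=x_n-[x_n,y_n;F]^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-[x_{n+1},y_n;F]^{-1}F(x_{n+1}). \tag{1}$$
The two-step Kurchatov-type method (TSKM), in the form used in their proof, is
$$x_{n+1}=x_n-Q_n^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-Q_n^{-1}F(x_{n+1}),\qquad Q_n=[2y_n-x_n,x_n;F]. \tag{2}$$

Our purpose is to simplify the proof of their main result, [1, Theorem 1], which concerns TSSM. The original argument obtains a radius from an auxiliary function and the intermediate value theorem. It then estimates the two substeps separately, introduces a contraction constant for each, and inverts a further operator to get uniqueness. We replace all of this by one product inequality and a one-line uniqueness argument.

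Two ingredients are shared with [1]: the Neumann series and the usual identity for the error of a secant step. Bounding the new error by a product of earlier errors is classical for the scalar secant method [4]; see also [6, Section 1]. Convergence balls for the secant method were studied in [5, 2], and for a two-step secant method in [3]. We claim no novelty for rescaling errors or for the resulting Fibonacci exponents. The point here is that, under the hypotheses of [1], the product inequality holds on the whole convergence ball, with that ball's radius as the scale. It therefore yields invariance, both error estimates and convergence together.

Section 2 contains the complete proof for TSSM. Section 3 applies the same reasoning to TSKM, and Section 4 gives examples.

## 2. Local convergence I

Let $\alpha,\beta\ge0$ with $\alpha+\beta\neq0$, and let $b>0$. Put
$$\rho_0=\frac1{\alpha+\beta},\qquad \rho_1=\frac1{\alpha+\beta+b},$$
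and fix any $\rho^*\in(0,\rho_1]$. This includes the radius of [1]; see Remark 1. We write $U(z,r)$ and $\bar U(z,r)$ for the open and closed balls with center $z$ and radius $r$. The hypotheses (H) of [1] are as follows.

- **(h₁)** $F$ is continuously Fréchet differentiable and has a divided difference $[\cdot,\cdot;F]$.
- **(h₂)** $x^*\in D$, $F(x^*)=0$, $F'(x^*)^{-1}\in\mathcal L(Y,X)$, and for all $x,y\in D$,
$$\|F'(x^*)^{-1}([x,y;F]-F'(x^*))\|\le\alpha\|x-x^*\|+\beta\|y-x^*\|.$$
- **(h₃)** For all $x,y\in D_0:=D\cap U(x^*,\rho_0)$,
$$\|F'(x^*)^{-1}([x,y;F]-[x,x^*;F])\|\le b\|y-x^*\|.$$
- **(h₄)** $\bar U(x^*,\rho^*)\subset D$.
- **(h₅)** $R^*\ge\rho^*$ and $\beta R^*<1$. Put $D_1=D\cap\bar U(x^*,R^*)$.

**Theorem 1.** *Assume (H), and let $x_0,y_0\in U(x^*,\rho^*)$. Then the TSSM iterates are well defined, stay in $U(x^*,\rho^*)$, and converge to $x^*$. For every $n\ge0$,*
$$\|x_{n+1}-x^*\|\le\frac{b\|y_n-x^*\|}{1-(\alpha\|x_n-x^*\|+\beta\|y_n-x^*\|)}\|x_n-x^*\|\le\|x_n-x^*\|<\rho^*, \tag{3}$$
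$$\|y_{n+1}-x^*\|\le\frac{b\|y_n-x^*\|}{1-(\alpha\|x_{n+1}-x^*\|+\beta\|y_n-x^*\|)}\|x_{n+1}-x^*\|. \tag{4}$$
*Also, $F$ has no zero in $D_1$ other than $x^*$.*

**Proof.** Translating, and multiplying $F$ and its divided difference by $F'(x^*)^{-1}$, we may assume $x^*=0$ and $F'(0)=I$. Write $[x,y]$ for $[x,y;F]$, so that $F(x)=[x,0]x$.

Let $x,y\in U(0,\rho^*)\subset D_0$. Since $\rho^*\le\rho_1$,
$$d:=1-\alpha\|x\|-\beta\|y\|\ \ge\ 1-(\alpha+\beta)\rho^*\ \ge\ b\rho^*>0 .$$
By (h₂), $\|I-[x,y]\|\le1-d$, so the Neumann series inverts $[x,y]$ with $\|[x,y]^{-1}\|\le1/d$. By (h₃), the secant step
$$S(x,y):=x-[x,y]^{-1}F(x)=[x,y]^{-1}\big([x,y]-[x,0]\big)x$$
therefore satisfies
$$\boxed{\ \|S(x,y)\|\le\frac{b\|y\|}{d}\|x\|\le\frac{\|x\|\,\|y\|}{\rho^*}\le\|x\|.\ } \tag{5}$$

Now $x_{n+1}=S(x_n,y_n)$ and $y_{n+1}=S(x_{n+1},y_n)$. So (5) shows that the iterates exist, stay in the ball, and satisfy (3) and (4). It also shows that $t_n:=\max\{\|x_n\|,\|y_n\|\}/\rho^*$ satisfies $t_{n+1}\le t_n^2$. Since $t_0<1$, we get $t_n\to0$.

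Finally, if $w\in D_1$ and $F(w)=0$, then $[0,w]w=0$. By (h₂), $\|w\|=\|(I-[0,w])w\|\le\beta R^*\|w\|$, so $w=0$. $\square$

The following remarks are not needed for the proof.

**Remark 1 (the radius).** In [1], $\rho^*$ is the least positive solution of $f(t)=1$, where
$$f(t)=\Big(b+\frac{\alpha bt}{1-(\alpha+b)t}+\beta\Big)t,$$
and it is stated there that $f(\rho_1)=1$ and hence $\rho^*\le\rho_1$. For this to hold in general, $\alpha+b$ in the denominator must be read as $\alpha+\beta$. Then $f$ is increasing on $[0,\rho_0)$ and $\rho^*=\rho_1$, which Theorem 1 allows.

No other reading can give a valid larger radius. The function $F(x)=x$ on $\mathbb R$ satisfies (h₂) and (h₃) for any constants. If $\rho_1<t<\rho_0$ and $x_0=-y_0=t$, then the fraction in (3) equals $bt/(1-(\alpha+\beta)t)>1$, and the second inequality of (3) fails.

**Remark 2 (the convergence step).** The proof in [1] deduces convergence from the contraction constants $b\rho^*/(1-(\alpha+\beta)\rho^*)$ and $f(\rho^*)$. With $\rho^*=\rho_1$ and $f$ read as above, both equal $1$, so that proof needs an extra step, such as passing to a smaller ball. The inequality $t_{n+1}\le t_n^2$ makes this unnecessary.

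**Remark 3 (the rate).** Let $k_1=k_2=1$ and $k_{m+2}=k_{m+1}+k_m$. Exponents add under (5), so induction gives
$$\|x_n-x^*\|\le\rho^*t_0^{\,k_{2n+1}},\qquad \|y_n-x^*\|\le\rho^*t_0^{\,k_{2n+2}}.$$
Thus, under (H), TSSM has R-order at least $(3+\sqrt5)/2$.

## 3. Local convergence II

The first error estimate in [1, Theorem 2], which concerns TSKM, is false as stated; see Example 2. We prove a corrected version, whose radius and estimates differ from those of [1].

Let $a,p,q\ge0$ and $c>0$. Let $r_0$ be the positive root of $ar+4cr^2=1$, and fix $r^*>0$ with
$$(a+2p+q)r^*+8c(r^*)^2\le1. \tag{6}$$
In particular $r^*<r_0$. We use the following hypotheses (A).

- **(a₁)** Condition (h₁) holds, $x^*\in D$, $F(x^*)=0$, and $F'(x^*)^{-1}\in\mathcal L(Y,X)$.
- **(a₂)** Whenever $x$, $y$ and $2y-x$ lie in $D$,
$$\|F'(x^*)^{-1}(F'(y)-F'(x^*))\|\le a\|y-x^*\|,$$
$$\|F'(x^*)^{-1}([2y-x,x;F]-F'(y))\|\le c\|y-x\|^2.$$
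- **(a₃)** For all $x,y\in D\cap\bar U(x^*,r_0)$,
$$\|F'(x^*)^{-1}([x,x^*;F]-F'(y))\|\le p\|x-y\|+q\|y-x^*\|.$$
- **(a₄)** $\bar U(x^*,3r^*)\subset D$.

**Theorem 2.** *Assume (6) and (A), and let $x_0,y_0\in U(x^*,r^*)$. Then the TSKM iterates are well defined, stay in $U(x^*,r^*)$, and converge to $x^*$. If $(w,w^+)$ is either $(x_n,x_{n+1})$ or $(x_{n+1},y_{n+1})$, then*
$$\|w^+-x^*\|\le\frac{p\|w-y_n\|+q\|y_n-x^*\|+c\|y_n-x_n\|^2}{1-(a\|y_n-x^*\|+c\|y_n-x_n\|^2)}\|w-x^*\|\le\|w-x^*\|. \tag{7}$$
*Also, $x^*$ is the only zero $z\in D$ of $F$ with $a\|z-x^*\|<2$.*

**Proof.** Normalize as in Theorem 1, and put $K=(2p+q)r^*+4c(r^*)^2>0$. Let $x,y,w$ have norm at most $tr^*$, where $t<1$. By (a₄), $Q=[2y-x,x]$ is defined. Comparing it with $F'(y)$ and using (6), we get
$$\|I-Q\|\le a\|y\|+c\|y-x\|^2\le1-K,$$
$$\|Q-[w,0]\|\le p\|w-y\|+q\|y\|+c\|y-x\|^2\le tK.$$
So $Q$ is invertible with $\|Q^{-1}\|\le(1-\|I-Q\|)^{-1}\le 1/K$. Hence $w-Q^{-1}F(w)=Q^{-1}(Q-[w,0])w$ has norm at most $t\|w\|$.

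Apply these bounds with $(x,y)=(x_n,y_n)$, first for $w=x_n$ and then for $w=x_{n+1}$. By induction, the iterates exist and satisfy (7), and $t_n:=\max\{\|x_n\|,\|y_n\|\}/r^*$ satisfies $t_{n+1}\le t_n^2$. Since $t_0<1$, they stay in the ball and tend to $0$.

If $z\in D$ and $F(z)=0$, then $z=\int_0^1(I-F'(sz))z\,ds$ because $D$ is convex. Thus $\|z\|\le\frac a2\|z\|^2$, and $a\|z\|<2$ forces $z=0$. $\square$

## 4. Numerical examples

In both examples $X=Y=D=\mathbb R$, $F(x)=x+x^2$, $x^*=0$, and $[x,y;F]=1+x+y$.

**Example 1.** The hypotheses (H) hold with $\alpha=\beta=b=1$, $\rho^*=1/3$, and any $R^*\in[1/3,1)$. Here
$$S(x,y)=\frac{xy}{1+x+y},$$
so the first inequality in (5) is an equality for $x,y\in(-1/3,0]$. The condition $\beta R^*<1$ cannot be relaxed, since $F(-1)=0$. One run of TSSM is shown below.

| $n$ | $x_n$ | $y_n$ |
|---|---|---|
| 0 | $-1/4$ | $-1/5$ |
| 1 | $1/11$ | $-1/49$ |
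| 2 | $-1/577$ | $1/27647$ |

**Example 2.** We have
$$[2y-x,x;F]=F'(y),\qquad [x,y;F]-[x,0;F]=y,\qquad [x,0;F]-F'(y)=(x-y)-y.$$
So the hypotheses of [1, Theorem 2] hold with $a=2$, $b=p=q=1$, and any $c>0$. Estimate (9) of [1] then asserts that
$$|x_1|\le\frac{b|y_0|+c|y_0-x_0|^2}{1-(a|x_0|+c|y_0-x_0|^2)}|x_0|.$$
Take $x_0=t$ and $y_0=-t$ with $t>0$ small. The right side is $t^2+O(t^3)$, whereas (2) gives
$$|x_1|=\frac{3t^2}{1-2t}.$$
The estimate therefore fails for all sufficiently small $t$. It also fails if the first substep uses $[2y_0-x_0,y_0;F]$, as printed in the introduction of [1], because then $|x_1|=5t^2/(1-4t)$.
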